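\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\title[Learning threshold functions with $O(n^2)$ comparisons]{Exact Learning of Threshold Functions via Small-Residual Skipping: An Optimal Number of Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

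\begin{abstract}
In active learning with comparisons, the learner must label a known pool according to a hidden halfspace. It may ask for the label of an example, or ask which of two examples is closer to the boundary.
For threshold functions of $n$ Boolean variables, a factor $\log n$ separates the known upper bound $O(n^2\log n)$ from the counting bound $\Omega(n^2)$, and Kane, Lovett, Moran and Zhang asked whether comparisons can reach the counting bound.
We give a deterministic learner that makes $O(n^2)$ queries.
It rests on \textbf{small-residual skipping}, which omits the queries for any example that is close, in a second-order norm, to one already sorted, and on a log-determinant potential whose range is limited by integrality.
On the grid $\{0,\dots,N\}^n$ the learner makes $O(n^2\log(N+1))$ queries, which is optimal for all $n$ and $N$.
In general it also compares the distances of examples with opposite labels. For homogeneous threshold functions on $\{-1,1\}^n$, the signed comparisons of Kane et al.\ suffice.
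\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Recovering a halfspace from as few questions as possible is a basic problem of active learning. Labels alone are not enough: identifying a threshold function on $\{0,1\}^n$ can require all $2^n$ of them. \citet{klmz} showed that $\tO(n^2)$ queries suffice once the annotator can also compare two examples. Such queries are attractive because they mention only examples of the pool and never ask for a number.

However, the known bounds are not tight. There are $2^{\Theta(n^2)}$ threshold functions, so $\Omega(n^2)$ queries are necessary, while the best upper bound is $O(n^2\log n)$ \citep{klmz,klm}. The extra factor is built into the method, which halves the set of unlabeled examples $n$ times and sorts $\Theta(n\log n)$ examples for each halving. \citet[\S1.4.4]{klmz} left open whether comparison queries can attain the information-theoretic bound.

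We approach this question with an idea from online inverse optimization. \citet{kitaoka} removes a logarithmic factor there by advancing a log-determinant potential only at rounds that are not skipped, and by using integer Gram determinants to limit the number of such rounds. We apply the same accounting to queries, with the following results.

\begin{itemize}
\item \textbf{A skipping rule for comparisons}: the learner scans the pool in an approximate order of distance, and queries an example only if its residual against the sorted examples is large. Each scan halves the error of the order, and its cost is bounded by the growth of a determinant, whatever the size of the pool (Lemma~\ref{lem:sweep}).
\item \textbf{A bound for every integer pool}: a pool $X\subset\Z^d$ of radius $R$ is labeled deterministically with $O(d\log|X|+d^2\log(dR)/\log d)$ queries (Theorem~\ref{thm:main}). The main step lowers a potential of range $O(d\log(dR))$ by $\Omega(\log d)$ while sorting only $O(d)$ examples (Proposition~\ref{prop:contract}).
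\item \textbf{Optimal bounds by problem class}: the query complexity is $\Theta(n^2)$ on the Boolean cube and $\Theta(n^2\log(N+1))$ on $\{0,\dots,N\}^n$ (Corollary~\ref{cor:classes} and Table~\ref{tab:comparison}).
\end{itemize}

The scope of the answer depends on one feature of the model. Our comparisons ask which of \emph{any} two examples is closer to the boundary. The formal query of \citet{klmz} compares signed values, so it reveals this only for examples with the same label. The two models are equivalent for homogeneous threshold functions on $\{-1,1\}^n$, where the same gap was open, and there we close it in their exact model. For threshold functions with an arbitrary bias, we close it using comparisons across labels as well. The proofs are in the appendices.

\begin{table}[ht]
\centering
\caption{Number of queries needed to learn a threshold function exactly. The first two rows use signed comparisons, and their analysis gives the same bounds for distance comparisons. The third row allows arbitrary synthesized points and a small probability of error.}
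\label{tab:comparison}
{\footnotesize
\begin{tabular}{lll}
\toprule
Method & $\{0,1\}^n$ & $\{0,\dots,N\}^n$\\
\midrule
\citet{klmz}, randomized & $O(n^2\log n)$ & ---\\
\citet{klm}, deterministic & $O(n^2\log n)$ & $O(n^2\log(N+1)\log(nN))$\\
\citet{hklm} & $O(n^2\log^2 n)$ & $O(n^2\log(N+1)\log^2 n)$\\
\midrule
This paper, deterministic & $O(n^2)$ & $O(n^2\log(N+1))$\\
Counting bound & $\Omega(n^2)$ & $\Omega(n^2\log(N+1))$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Organization}
Earlier work is reviewed in \S\ref{sec:related} and the model is fixed in \S\ref{sec:setup}. The skipping rule appears in \S\ref{sec:skip} and the main theorem in \S\ref{sec:main}. The potential is introduced in \S\ref{sec:potential}, and \S\ref{sec:classes} specializes the theorem to cubes and grids.

\section{Related work}
\label{sec:related}

\paragraph{Comparisons and the inference dimension}
\citet{klmz} introduced the inference dimension and bounded it for integer points, using the differences of consecutive examples in a sorted sample. We use the same differences. \citet[Corollary 1.9]{klm} combined this bound with the sorting method of \citet{fredman} and obtained $O(d\log(dR)\log|X|)$ queries deterministically. Their bound is a product of the inference dimension and $\log|X|$, whereas ours is a sum. Some restriction such as integrality is unavoidable, since general pools in $\R^3$ require a linear number of queries \citep{klmz}. If arbitrary points may be synthesized, the task becomes point location, for which \citet{hklm} use $O(d\log^2 d\log|X|)$ queries with bounded error.

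\paragraph{Determinant potentials and skipped updates}
The log-determinant argument is standard for second-order online learning \citep{hak}. We take three things from \citet{kitaoka}: charging that potential only to rounds that are not skipped, limiting it through integer Gram determinants, and arguing with a witness weight that need not be the true one. That paper concerns a learner who is shown its mistakes, and does not consider queries. Potentials that combine a volume with a lattice determinant also occur in convex minimization \citep{jiang}.

Our other tools are optimal design \citep{kw}, spectral sparsification \citep{bss}, multiplicative weights \citep{lw}, and the small metric entropy of monotone functions \citep{bs}. Asking queries that split a set of candidates is a familiar device in active learning \citep{dasgupta}. Lemma~\ref{lem:key} describes what can be done when no such comparison exists.

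\section{Problem setting}
\label{sec:setup}

Let $d\ge2$ and $R\ge1$. The learner knows a finite pool $X\subset\Z^d$ with $|X|\ge2$ and $\|x\|_2\le R$ for all $x\in X$. The annotator holds a weight $w\in\R^d$, and we write $w(x):=\langle w,x\rangle$. A bias is represented by appending a coordinate equal to $1$. For $x,y\in X$ we consider
\begin{itemize}
\item the \textbf{label query} $\sign w(x)$,
\item the \textbf{distance comparison} $\sign(|w(x)|-|w(y)|)$, and
\item the \textbf{signed comparison} $\sign(w(x)-w(y))$.
\end{itemize}
As in \citet{klm}, answers lie in $\{-,0,+\}$. The learner must output $\sign w(x)$ for every $x\in X$, and only queries are counted. Logarithms are natural, and in the analysis $\tO$ hides powers of $\log d$. For $U\subseteq X$ we put $\pm U:=U\cup(-U)$ and $M(U):=\max_{x\in U}|w(x)|$, with $M(\emptyset):=0$.

The following assumption costs only a constant factor (Appendix~\ref{app:setup}).

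\begin{assumption}
\label{assu}
\begin{description}
\item[(1)] $X=-X$ and $0\notin X$, and signed comparisons on $X$ are available.
\item[(2)] $w$ takes distinct values on $X$. In particular it vanishes nowhere on $X$.
\item[(3)] $d$ exceeds a sufficiently large absolute constant.
\end{description}
\end{assumption}

\paragraph{Cost criterion}
A \textbf{probe} locates a point of $X$, by its value under $w$, in a list of points of $X\cup\{0\}$ whose order is already known. A signed comparison is a probe. One probe also finds the sign of $w(x)$ together with the rank of $|w(x)|$ in a sorted list of positive points: use that list, its negative, and $0$. It is enough to count probes, by the argument of \citet{fredman} applied to a whole run.

\begin{lemma}[Probes and comparisons]
\label{lem:probe}
Under Assumption~\ref{assu}, a deterministic learner that makes at most $Q$ probes can be implemented with $2Q+O(d\log|X|)$ signed comparisons.
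\end{lemma}

\section{Proposed method: small-residual skipping}
\label{sec:skip}

For a positive semidefinite matrix $A$, let $\|f\|_{A^{-1}}\in[0,\infty]$ be the least $c$ such that $|u(f)|\le c\sqrt{u^\top Au}$ for all $u$. It is infinite if $f$ is outside the range of $A$, and it does not increase when $A$ grows. Put $\delta:=1/22$.

\begin{definition}[Sweep]
\label{def:sweep}
A \textbf{sweep} takes an ordering of a set $U\subseteq X$ and a \textbf{base} matrix $A_0\succeq0$. It keeps a list sorted by $w$, which initially contains only $0$. The differences of consecutive list elements are the \textbf{links}, and $A:=A_0+\sum_f ff^\top$, where $f$ runs over the current links. The points $x\in U$ are treated in the given order.
\begin{enumerate}
\item If $\|\sigma x-c\|_{A^{-1}}\le\delta$ for some sign $\sigma$ and some list element $c$, record $\sigma(x):=\sigma$ and $c(x):=c$. No query is made and the list is unchanged.
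\item Otherwise use one probe to find $\sigma(x):=\sign w(x)$ and to insert $c(x):=\sigma(x)x$ into the list.
\end{enumerate}
The sweep returns the signs $\sigma(x)$ and the ordering of $U$ by the position of $c(x)$ in the final list, with ties broken arbitrarily.
\end{definition}

An ordering is \textbf{$\varepsilon$-accurate} if $|w(x)|\le\max\{2|w(y)|,\varepsilon\}$ whenever $x$ precedes $y$. Every ordering of $U$ is $M(U)$-accurate. A sequence $f_1,\dots,f_\ell$ of differences of points of $\pm U\cup\{0\}$ is \textbf{$A_0$-independent} if
\[
\|f_i\|_{A_{i-1}^{-1}}>\delta\quad(i=1,\dots,\ell),\qquad A_i:=A_0+\sum_{j\le i}f_jf_j^\top .
\]

\begin{lemma}[Guarantee of a sweep]
\label{lem:sweep}
Let the input ordering be $\varepsilon$-accurate, and put $\beta:=\sqrt{w^\top A_0w}$.
\begin{description}
\item[(i)] The output ordering is $\frac12\max\{\varepsilon,\beta\}$-accurate.
\item[(ii)] $\sigma(x)=\sign w(x)$ whenever $|w(x)|>(\varepsilon+\beta)/20$.
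\item[(iii)] The number of probes is at most twice the largest length of an $A_0$-independent sequence.
\end{description}
\end{lemma}

\begin{remark}[The role of the base]
The learner needs to know neither $\varepsilon$ nor $\beta$. A larger base makes a sweep cheaper, but repeated sweeps improve the accuracy only down to about $\beta$. The remaining task is to find a base that is large in almost every direction and small in the direction of $w$.
\end{remark}

\section{Main results: removing the logarithmic overhead}
\label{sec:main}

\paragraph{Contraction}
The learner measures a set of examples by a log-determinant potential $F$. Starting from the unlabeled set, it repeatedly passes to a subset whose potential is smaller by $\Omega(\log d)$, at a cost of $O(d)$ probes each time. These steps certify no labels. They produce a subset $S$ that has nearly the full potential and lies close to the boundary.

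\paragraph{Certification}
After $O(\log^2d)$ contractions, the learner sweeps the whole unlabeled set with a base built from $S$. This certifies enough labels to lower the potential of the unlabeled set by $\log^3d$. Certification costs $O(d\log^2d)$ probes, the same order as the budget for the contractions. One unit of potential therefore costs $O(d/\log d)$ probes.

\begin{theorem}[Main result]
\label{thm:main}
For every pool $X\subset\Z^d$ of radius at most $R$, there is a deterministic learner that, for every $w\in\R^d$, finds all labels with
\begin{equation}
\label{eq:main}
O\Bigl(d\log|X|+\frac{d^2\log(dR)}{\log d}\Bigr)
\end{equation}
label queries and distance comparisons. If $X=-X$, the same bound holds with label queries and signed comparisons.
\end{theorem}

The learner is specified in Appendix~\ref{app:alg}, and the proof is completed in Appendix~\ref{app:main}.

\section{Integer pools and the lattice potential}
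\label{sec:potential}

Let $A\succeq0$ have rank $r$ and a range spanned by integer vectors. Write $A=BA'B^\top$, where the columns of $B$ form a basis of the lattice of integer points in that range, and set
\[
\Gamma(A):=\log\det A'+r\log d,\qquad\Gamma(0):=0 .
\]
The value does not depend on the choice of $B$. For a nonnegative measure $\nu$ on $X$ with total mass $|\nu|$, and for $U\subseteq X$, define
\[
\Sigma(\nu):=\sum_x\nu(x)xx^\top,\qquad
F(\nu):=\Gamma(\Sigma(\nu))-|\nu|,\qquad
F(U):=\max_{\operatorname{supp}\nu\subseteq U}F(\nu).
\]
Fix a maximizer $\nu_U$ and put $\Sigma_U:=\Sigma(\nu_U)$. The function $F$ is monotone under inclusion, and $F(\emptyset)=0$. From now on, $\Delta:=\lceil\log^3d\rceil$.

\begin{lemma}[Properties of the potential]
\label{lem:potential}
Let $S\subseteq U\subseteq X$ with $U\ne\emptyset$, and let $k:=\dim\spn U$.
\begin{description}
\item[(i)] $F(U)\le d\log(dR^2)$, and $F(U)-F(S)\ge(k-\dim\spn S)(\log d-1)$.
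\item[(ii)] $\Sigma_U$ has range $\spn U$, $|\nu_U|=k$, and $\|x\|_{\Sigma_U^{-1}}\le1$ for all $x\in U$.
\item[(iii)] If $F(S)\ge F(U)-\Delta$, then the $k$ eigenvalues of $\Sigma_S$ relative to $\Sigma_U$ are at most $3\Delta$, and at most $7\Delta$ of them are below $1/2$.
\item[(iv)] Scale $w$ so that $w^\top\Sigma_Uw=d$. Then $M(U)\le\sqrt d$. If $M(S)\le\gamma$ with $d^{-1/2}\le\gamma\le1$, then $F(S)\le F(U)-2\log(1/\gamma)+1$. In particular, $M(S)\le M(U)/d$ implies $F(S)\le F(U)-1$.
\end{description}
\end{lemma}

\begin{lemma}[Cost of a sweep]
\label{lem:cost}
Let $S\subseteq U$ with $F(S)\ge F(U)-\Delta$, and let $0<\lambda\le\lambda_0:=10^4$. A sweep of $U$ with base $\lambda\Sigma_S$ makes $O(\Delta+d\log(\lambda_0/\lambda))$ probes.
\end{lemma}

\begin{proposition}[Contraction]
\label{prop:contract}
Given a nonempty $U\subseteq X$, the procedure $\textsc{Contract}(U)$ makes $O(d)$ probes and returns a set $U'\subseteq U$ with
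\[
F(U')\le F(U)-(\log d)/700 .
\]
Moreover, $U'$ contains every $T\subseteq U$ that satisfies
\begin{equation}
\label{eq:promise}
F(T)\ge F(U)-\Delta\qquad\text{and}\qquad M(T)\le M(U)/d .
\end{equation}
\end{proposition}

The proofs are in Appendices~\ref{app:potential} and~\ref{app:contract}. The obstacle in Proposition~\ref{prop:contract} is that each candidate weight might have its own set $T$, which looks far from the boundary to almost all other candidates. Comparisons would then rule out very few candidates at a time. Sorting $O(d)$ well-chosen examples prevents this. It confines the candidates to a set that is nearly low-dimensional, and such a set has no room for many different sets $T$ of nearly full potential.

\section{Explicit query bounds by problem class}
\label{sec:classes}

\begin{corollary}
\label{cor:classes}
Let $n\ge2$ and $N\ge1$.
\begin{description}
\item[(i)] Learning a threshold function $\sign(\langle w,x\rangle-b)$ on $\{0,\dots,N\}^n$ takes $\Theta(n^2\log(N+1))$ label queries and distance comparisons. On $\{0,1\}^n$ this is $\Theta(n^2)$.
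\item[(ii)] Learning $\sign\langle w,x\rangle$ on $\{-1,1\}^n$ takes $\Theta(n^2)$ label queries and signed comparisons.
\end{description}
The upper bounds are deterministic. The lower bounds also hold for randomized learners that succeed with probability $2/3$.
\end{corollary}

Each query is a linear test on $w$ with small integer coefficients. Thus the Partition problem on $n$ reals has a decision tree of depth $O(n^2)$ with coefficients in $\{0,\pm1\}$, and Subset Sum has one with coefficients in $\{0,\pm1,\pm2\}$. The trees of \citet{klm} have coefficients in $\{0,\pm1\}$ and depth $O(n^2\log n)$.

\section{Conclusion}
\label{sec:conclusion}

Labels and distance comparisons identify a threshold function on the cube, or on any grid, within a constant factor of the counting bound. Skipping ties the number of probes to the growth of a determinant, integrality bounds the range of that determinant, and contraction gains $\Omega(\log d)$ for every $O(d)$ probes. Three questions remain.
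\begin{itemize}
\item \textbf{Signed comparisons with a bias}: our learner orders the examples on both sides of the boundary in one list. We do not prove the $O(n^2)$ bound on $\{0,1\}^n$ when distances may be compared only within a label class.
\item \textbf{Small pools}: for $R=d^{O(1)}$ the bound \eqref{eq:main} is $O(d\log|X|+d^2)$. We do not know whether the second term can be made nearly linear.
\item \textbf{Computation}: the learner enumerates the pool and a large set of candidates, and we have made no attempt to reduce its very large constants. The running-time question of \citet{klmz} is not addressed here.
\end{itemize}

\appendix

\section{Details of the algorithms}
\label{app:alg}

Assumption~\ref{assu} is in force. In a series of sweeps of one set, the first sweep receives an arbitrary ordering and each later sweep receives the output of the preceding one.

\subsection{The learner}
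Start with $U:=X$. While $F(U)>\Delta$, run the following \textbf{phase} with $\varphi:=F(U)-\Delta$.
\begin{description}
\item[(P1)] Put $U_0:=U$ and compute $U_{j+1}:=\textsc{Contract}(U_j)$ until $F(U_{j+1})<\varphi$. Let $S$ be the last set in this sequence with $F(S)\ge\varphi$.
\item[(P2)] Sweep $U$ with base $\lambda_0\Sigma_S$ a total of $(\Delta+1)\lceil\log_2d\rceil$ times.
\item[(P3)] Sweep $U$ with base $d^{-4}\Sigma_S$ a further $\lceil\log_2(4d^2)\rceil$ times.
\item[(P4)] Let $P$ be the longest prefix of the resulting ordering with $F(P)<\varphi$. Output the signs of the last sweep on $U\setminus P$, and set $U:=P$.
\end{description}
When $F(U)\le\Delta$, sweep $U$ with base $0$ a total of $(\Delta+1)\lceil\log_2d\rceil+1$ times, and output the signs of the last sweep.

\subsection{Contraction}
\label{app:contract_alg}
The parameters are
\[
t:=\lfloor d^{1/300}\rfloor,\quad
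\xi:=t^{-44},\quad p:=t^{-92},\quad
\tau:=\frac{\xi}{2\sqrt d},\quad
\kappa:=\frac{t^{45}}{\sqrt d},\quad
\rho:=dt^{-1/2}.
\]
Choose linear coordinates on $\spn U\cong\R^k$ in which $\Sigma_U=dI$. By Lemma~\ref{lem:potential}(ii), $\|x\|^2\le d$ on $U$. In the analysis, the restriction of $w$ to $\spn U$ is scaled to be a unit vector in these coordinates. This changes no answer, and it is the scaling of Lemma~\ref{lem:potential}(iv).

A \textbf{frame} is a probability measure $\pi$ on $\pm U\cup\{0\}$ such that $\Sigma(\pi)\preceq3\Delta I$ and at most $7\Delta$ eigenvalues of $\Sigma(\pi)$ are below $1/2$. A unit vector $v$ is a \textbf{witness} if some frame $\pi_v$ is supported in $\{x:|v(x)|\le d^{-1/2}\}$. A pair $x,y\in\pm U$ \textbf{splits} a distribution $\omega$ of vectors if
\[
\Pr_{v\sim\omega}[v(x)-v(y)>\xi]\ge p\qquad\text{and}\qquad\Pr_{v\sim\omega}[v(y)-v(x)>\xi]\ge p .
\]

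We use the following theorem of \citet{bss}. For finitely many vectors $z_i\in\R^r$ there are numbers $s_i\ge0$, at most $4r$ of them nonzero, with $\sum z_iz_i^\top\preceq\sum s_iz_iz_i^\top\preceq9\sum z_iz_i^\top$. Apply it to the vectors $\sqrt{\nu_U(x)/d}\,(x,1)$. This gives at most $8d$ weighted points of $U$, with total weight at most $9$ and second moment between $I$ and $9I$. Deleting the weights below $d^{-3}$ removes at most $(8/d)I$. We obtain points $y_1,\dots,y_m\in U$ and weights $b_i$ with
\begin{equation}
\label{eq:bss}
m\le8d,\qquad b_i\ge d^{-3},\qquad\sum_ib_i\le9,\qquad\tfrac12I\preceq\sum_ib_iy_iy_i^\top\preceq9I .
\end{equation}

The procedure $\textsc{Contract}(U)$ has four steps.
\begin{description}
\item[(C1)] Using $m$ probes, negate and renumber the $y_i$ so that $w(y_1)\ge\dots\ge w(y_m)>0$. Let
\[
\mathcal K:=\{v:\|v\|=1,\ v(y_1)\ge\dots\ge v(y_m)\ge0\}.
\]
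Partition $\mathcal K$ as in Lemma~\ref{lem:compact}(i). Form $\mathcal V$ by taking one witness from each part that contains one.
\item[(C2)] Give each $v\in\mathcal V$ weight $1$, and let $\omega$ always denote the normalized weights. If the total weight is ever below $1$, return $\emptyset$. Put $H:=\rho I$. While $\tr(\rho H^{-1})>dt^{-1/4}$, do the following.
\begin{itemize}
\item If some pair splits $\omega$, compare it. Name it so that $w(x)>w(y)$, and give weight $0$ to every $v$ with $v(y)-v(x)>\xi$.
\item Otherwise \textbf{select} a point $x\in U$ with
\begin{equation}
\label{eq:select}
\Pr_{v\sim\omega}[|v(x)|\ge1/t]\le t^{-1/2},\qquad x^\top H^{-1}x\ge t^{1/4}/4 .
\end{equation}
Add $xx^\top$ to $H$, and multiply by $1+\kappa$ the weight of every $v$ with $|v(x)|\ge1/t$.
\end{itemize}
\item[(C3)] Sort the selected points by $|w|$, negating the negative ones. Discard the largest $\lceil8dt^{-1/2}\rceil$ of them, or all if there are fewer. Cut the rest into consecutive blocks of size $g:=\lceil t^{1/4}\rceil$, the last possibly smaller. With $\bar x$ the mean of the block containing $x$, put
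\[
W:=\sum_x(x-\bar x)(x-\bar x)^\top,\qquad A_0:=tW+t^{-3/4}I .
\]
\item[(C4)] Sweep $U$ with base $A_0$ a total of $\lceil\log_2d\rceil$ times. Return the longest prefix $U'$ of the resulting ordering with $F(U')\le F(U)-\frac12\log t$.
\end{description}

\section{Reductions (Assumption~\ref{assu} and proof of Lemma~\ref{lem:probe})}
\label{app:setup}

For (1), replace $X$ by $\pm X\setminus\{0\}$. A signed comparison on this set is determined by two labels and one distance comparison on the original pool. If the pool was already symmetric, it is available directly.

For (2), fix $u\in\R^d$ that takes distinct values on $X$, and consider $w_\pm:=w\pm\zeta u$ for a sufficiently small $\zeta>0$. Both vectors satisfy (2). A comparison under $w_\pm$ is answered by the same comparison under $w$, with a tie resolved by $\pm u$. Run the learner on both. Then $w(x)=0$ exactly when the two labels of $x$ differ, and otherwise their common value is $\sign w(x)$.

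For (3), append zero coordinates. Each of these steps changes \eqref{eq:main} by at most a constant factor.

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
A point $x$ is compared with $0$ by comparing it with $-x$. The orders on $X$ induced by admissible weights correspond to the regions of an arrangement of at most $|X|^2$ hyperplanes, so there are $|X|^{O(d)}$ of them.

The outcomes of a probe are linearly ordered, and one comparison decides whether the outcome is at most a given one. Among the orders consistent with the previous probes, let $q_i$ be the fraction that give outcome $i$. By \citet{gm}, there is a binary search tree on the outcomes with $q_i>0$ that reaches outcome $i$ after at most $\log_2(1/q_i)+2$ comparisons. Along a run, the terms $\log_2(1/q_i)$ telescope to at most the binary logarithm of the number of orders.
\end{proof}

\section{Analysis of a sweep (proof of Lemma~\ref{lem:sweep})}
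\label{app:sweep}

\textbf{Step 1.} (The error at one point)
Consider the moment at which $x$ is treated. The links have nonnegative values under $w$. These values sum to the value of the top list element, which is at most $\max\{2|w(x)|,\varepsilon\}$ because the input is $\varepsilon$-accurate. Hence $\sqrt{w^\top Aw}\le\beta+2|w(x)|+\varepsilon$. Whether or not $x$ is skipped,
\begin{equation}
\label{eq:err}
|\sigma(x)w(x)-w(c(x))|\le2\delta|w(x)|+\delta(\varepsilon+\beta).
\end{equation}
Since $w(c(x))\ge0$, the same bound holds for $\bigl||w(x)|-w(c(x))\bigr|$.

\textbf{Step 2.} (Parts (i) and (ii))
If $x$ precedes $y$ in the output, then $w(c(x))\le w(c(y))$, so
\[
(1-2\delta)|w(x)|\le(1+2\delta)|w(y)|+2\delta(\varepsilon+\beta).
\]
If also $|w(x)|>2|w(y)|$, this gives $(\frac12-3\delta)|w(x)|\le2\delta(\varepsilon+\beta)$, that is, $|w(x)|\le(\varepsilon+\beta)/4$. This proves (i).

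If $\sigma(x)$ is wrong, the left side of \eqref{eq:err} is at least $|w(x)|$. Then $|w(x)|\le(\varepsilon+\beta)/20$, which proves (ii).

\textbf{Step 3.} (Part (iii))
After $Q$ insertions the list has $Q$ links. An insertion creates at most two links, so at least $Q/2$ insertions create a link that is never split afterwards. Choose one such link from each of these insertions, and number them $f_1,f_2,\dots$ in order of creation.

Up to sign, $f_i$ equals $\sigma(x)x-c$ for a point $x$ that was not skipped and a list element $c$. Thus $\|f_i\|_{A^{-1}}>\delta$ for the matrix $A$ just before that insertion. At that time $f_1,\dots,f_{i-1}$ were links, so $A\succeq A_{i-1}$. The sequence is therefore $A_0$-independent. \qed

\section{Analysis of the potential (proofs of Lemmas~\ref{lem:potential} and~\ref{lem:cost})}
\label{app:potential}

For $f\in\Z^d$ we have
\begin{equation}
\label{eq:update}
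\Gamma(A+ff^\top)-\Gamma(A)\ \begin{cases}=\log(1+\|f\|_{A^{-1}}^2)&\text{if $f$ is in the range of $A$,}\\ \ge\log d&\text{otherwise.}\end{cases}
\end{equation}
The first case is the matrix determinant lemma. In the second, extend $B$ by one vector to a lattice basis of the enlarged range. The last coordinate of $f$ in this basis is a nonzero integer, the determinant is multiplied by its square, and the rank grows by one.

The maximum defining $F(U)$ is attained. There are finitely many possible ranges, and for each of them the objective tends to $-\infty$ when the mass grows without bound or the matrix degenerates.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
\textbf{(i)} Let $\Sigma(\nu)=BA'B^\top$ have rank $r\ge1$. The Gram determinant $\det(B^\top B)$ is a positive integer. So $\det A'$ is at most the product of the nonzero eigenvalues of $\Sigma(\nu)$, which is at most $(R^2|\nu|/r)^r$. Since $r\log(|\nu|/r)\le|\nu|$, we get $F(\nu)\le r\log(dR^2)$.

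By \eqref{eq:update}, adding a unit mass at a point outside the range of $\Sigma(\nu)$ raises $F(\nu)$ by at least $\log d-1$. Applying this repeatedly to $\nu_S$ gives the second claim.

\textbf{(ii)} The same observation shows that $\Sigma_U$ has range $\spn U$. The derivative of $F(c\nu_U)$ at $c=1$ is $k-|\nu_U|$, and it must vanish. The derivative for adding mass at $x$ is $\|x\|^2_{\Sigma_U^{-1}}-1$, and it must be nonpositive.

\textbf{(iii)} Let $\nu$ be a measure on $U$ whose support spans $\spn U$, and let $\alpha_1,\dots,\alpha_k$ be the eigenvalues of $\Sigma(\nu)$ relative to $\Sigma_U$. By (ii), $\sum_i\alpha_i\le|\nu|$. Therefore
\begin{equation}
\label{eq:burg}
F(U)-F(\nu)=|\nu|-k-\sum_i\log\alpha_i\ge\sum_i(\alpha_i-1-\log\alpha_i),
\end{equation}
and every summand is nonnegative.

By (i), adding at most $\Delta$ unit masses turns $\nu_S$ into such a measure $\nu$, with $F(\nu)\ge F(S)$. The sum in \eqref{eq:burg} is then at most $\Delta$. A summand is at least $\alpha_i/2-1$, so $\alpha_i\le3\Delta$. It exceeds $1/6$ when $\alpha_i<1/2$, so there are at most $6\Delta$ such indices. Removing the added masses subtracts a positive semidefinite matrix of rank at most $\Delta$, and interlacing gives the claim.

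\textbf{(iv)} The bound $M(U)\le\sqrt d$ follows from (ii). If $\spn S\ne\spn U$, apply (i) and $2\log(1/\gamma)\le\log d$. Otherwise $w^\top\Sigma_Sw\le d\gamma^2$, so some relative eigenvalue is at most $\gamma^2$, and \eqref{eq:burg} applies to $\nu_S$. The last claim is the case $\gamma=d^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $r$ and $k$ be the dimensions of $\spn S$ and $\spn U$. Then $k-r\le\Delta$ by Lemma~\ref{lem:potential}(i). Take a $\lambda\Sigma_S$-independent sequence of length $\ell$. Add to $A_\ell$ at most $\Delta$ terms $xx^\top$ with $x\in U$, to obtain a matrix $\bar A$ with range $\spn U$. By \eqref{eq:update},
\[
\Gamma(\bar A)\ge\Gamma(\lambda\Sigma_S)+\ell\log(1+\delta^2)=r\log\lambda+F(S)+r+\ell\log(1+\delta^2).
\]
Since $(y-z)(y-z)^\top\preceq2yy^\top+2zz^\top$, there is a measure $\mu$ on $U$ with $|\mu|\le4\ell+\Delta$ and $\bar A\preceq\lambda_0\Sigma(\nu_S+\mu/\lambda_0)$. These two matrices have the same range, so
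\[
\Gamma(\bar A)\le k\log\lambda_0+F(U)+r+(4\ell+\Delta)/\lambda_0 .
\]
Together the two bounds give
\[
\ell\bigl(\log(1+\delta^2)-4/\lambda_0\bigr)\le r\log(\lambda_0/\lambda)+\Delta(\log\lambda_0+2).
\]
The coefficient of $\ell$ exceeds $10^{-3}$. Now apply Lemma~\ref{lem:sweep}(iii).
\end{proof}

\section{Analysis of contraction (proof of Proposition~\ref{prop:contract})}
\label{app:contract}

We use the coordinates and parameters of Appendix~\ref{app:contract_alg}.

\subsection{The weights that respect one sorted list}

\begin{lemma}
\label{lem:compact}
\begin{description}
\item[(i)] $\mathcal K$ can be partitioned into $\exp(\tO(1/\tau))$ sets of diameter at most $\tau$.
\item[(ii)] For every integer $q\ge1$, there is a subspace of dimension $O(q\log d)$ whose squared distance to every $v\in\mathcal K$ is at most $18/q$.
\end{description}
\end{lemma}

\begin{proof}
For $v\in\mathcal K$ write $z_i:=v(y_i)\in[0,\sqrt d]$. This sequence is nonincreasing, and $\sum_ib_iz_i^2\le9$ by \eqref{eq:bss}.

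\textbf{(i)} Put $\tau':=\tau/9$. Cover $[0,\sqrt d]$ by $[0,\tau')$ and the intervals $[\tau'(1+\tau')^j,\tau'(1+\tau')^{j+1})$ for $j\ge0$. This takes $O(\tau^{-1}\log d)$ intervals. Classify $v$ by the interval that contains each $z_i$. By monotonicity, the class is determined by the number of $z_i$ in each interval, so there are $(m+1)^{O(\tau^{-1}\log d)}$ classes. If $v$ and $v'$ are in one class, then $|z_i-z_i'|\le\tau'(1+z_i)$, and \eqref{eq:bss} gives
\[
\|v-v'\|^2\le2\tau'^2\sum_ib_i(1+z_i)^2\le72\tau'^2\le\tau^2 .
\]

\textbf{(ii)} Put $B_i:=b_1+\dots+b_i\in[d^{-3},9]$, and group the indices by $\lfloor\log_{1+1/q}B_i\rfloor$. There are $O(q\log d)$ groups, and they do not depend on $v$. In a group $\{i,\dots,j\}$, replace every value by $z_i$. The weighted squared error in that group is at most
\[
(B_j-B_i)(z_i-z_j)^2\le\frac{B_i}{q}(z_i^2-z_j^2)\le\frac1q\sum_{l=i}^{j-1}B_l(z_l^2-z_{l+1}^2).
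\]
With $z_{m+1}:=0$, summation by parts bounds the total by $q^{-1}\sum_lb_lz_l^2\le9/q$.

By \eqref{eq:bss}, the map $v\mapsto(v(y_l))_l$ into the $b$-weighted Euclidean space has a linear left inverse of norm at most $\sqrt2$. Take the image, under this inverse, of the vectors that are constant on each group.
\end{proof}

\begin{lemma}
\label{lem:regress}
Put $s:=t^{34}$ and $\eta:=t^{-14}$. Let $v_0,\dots,v_s$ be independent samples from one distribution on $\mathcal K$. With probability $1-\tO(t^{-3})$,
\[
v_0=\sum_{i=1}^s\alpha_iv_i+r\qquad\text{with }|\alpha_i|\le1\text{ and }\|r\|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $C:=\sum_{i=0}^sv_iv_i^\top$, and apply Lemma~\ref{lem:compact}(ii) with $q=t^{31}$. Apart from the largest $\tO(q)$, the eigenvalues of $C$ sum to at most $18(s+1)/q$. Hence
\[
\sum_{i=0}^sv_i^\top(C+\eta^2I)^{-1}v_i=\tr\bigl(C(C+\eta^2I)^{-1}\bigr)\le\tO(q)+\frac{18(s+1)}{q\eta^2}=\tO(t^{31}).
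\]
By symmetry and Markov's inequality, the term with $i=0$ is at most $1/2$ with probability $1-\tO(t^{-3})$.

In that event put $z:=(C-v_0v_0^\top+\eta^2I)^{-1}v_0$. The Sherman--Morrison formula gives $\langle v_0,z\rangle\le1$. Furthermore,
\[
v_0=\sum_{i\ge1}\langle v_i,z\rangle v_i+\eta^2z,\qquad\sum_{i\ge1}\langle v_i,z\rangle^2+\eta^2\|z\|^2=\langle v_0,z\rangle\le1 .
\]
Take $\alpha_i:=\langle v_i,z\rangle$ and $r:=\eta^2z$.
\end{proof}

\subsection{A splitting pair or a common frame}

\begin{lemma}
\label{lem:key}
Let $\omega$ be a distribution on finitely many witnesses in $\mathcal K$. If no pair splits $\omega$, then there is a frame $\pi$ such that, for independent $v\sim\omega$ and $x\sim\pi$,
\[
\Pr[|v(x)|\ge1/t]\le4/t .
\]
\end{lemma}

\begin{proof}
Put $a:=1/t$ and suppose that no such frame exists. We shall find a witness that is nearly zero at a point $x$ and large at a point $y$, although the witnesses that approximately span it hardly distinguish $x$ from $y$.

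\textbf{Step 1.} (Points that are often large)
Each frame $\pi_v$ gives mass at least $2a$ to the points $x$ with $\Pr_{u\sim\omega}[|u(x)|\ge a]\ge2a$. Negating points in the support of $\pi_v$ preserves its defining properties. We may therefore assume that every $\pi_v$ gives mass at least $2a$ to
\[
G^+:=\{x\in\pm U:\Pr_{u\sim\omega}[u(x)\ge a]\ge a\}.
\]
Let $\bar\pi:=\E_{v\sim\omega}\pi_v$ and $G:=\{x\in G^+:\E_{u\sim\omega}u(x)^2\le t^4\}$. Since $\Sigma(\bar\pi)\preceq3\Delta I$, Markov's inequality gives $\bar\pi(G^+\setminus G)\le3\Delta t^{-4}$. In particular, $G$ is nonempty.

\textbf{Step 2.} (The mean nearly determines the value)
Put $e(x):=\E_{u\sim\omega}u(x)$, which lies in $[-t^2,t^2]$ on $G$. Let $x,y\in G$ with $e(x)\le e(y)$, and let $Z:=u(x)-u(y)$ for $u\sim\omega$. Then $\E Z^2\le4t^4$ and $\E Z^+\le\E Z^-$.

The pair does not split $\omega$, so one of $\Pr[Z>\xi]$ and $\Pr[Z<-\xi]$ is below $p$. By the Cauchy--Schwarz inequality, one of $\E Z^+$ and $\E Z^-$ is at most $\xi+2t^2\sqrt p=3\xi$. It follows that
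\begin{equation}
\label{eq:lip}
\E(u(x)-u(y))^+\le3\xi,\qquad\E|u(x)-u(y)|\le e(y)-e(x)+6\xi .
\end{equation}
Let $x_0$ minimize $e$ on $G$. Partition $G$ into $J:=t^{40}$ classes $G_1,\dots,G_J$, on each of which $e$ varies by at most $2t^2/J$.

\textbf{Step 3.} (A partner in the same class)
Draw $v\sim\omega$ and then $x\sim\pi_v$. Let $\mathcal E$ be the event that $v(x_0)\ge a$ and that $x$ lies in a class $G_j$ with $\bar\pi(G_j)\ge t^{-3}/J$. The marginal law of $x$ is $\bar\pi$, so
\begin{equation}
\label{eq:event}
\Pr[\mathcal E]\ge a\cdot2a-3\Delta t^{-4}-t^{-3}\ge t^{-2}.
\end{equation}
For each $j$, fix in advance a frame $\pi^j$ with $\pi^j(G_j)\ge J^{-1/2}$, if one exists. On $\mathcal E$, with $x\in G_j$, draw
\[
y\sim\begin{cases}\pi^j(\,\cdot\mid G_j)&\text{if }\pi_v(G_j)\ge J^{-1/2},\\ \bar\pi(\,\cdot\mid G_j)&\text{otherwise.}\end{cases}
\]
Outside $\mathcal E$ put $y:=0$.

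Fix $v$. Each law used in the first case has second moment at most $3\Delta\sqrt J\,I$. In the second case $\pi_v(G_j)/\bar\pi(G_j)\le t^3\sqrt J$, so all such classes together contribute at most $t^3\sqrt J\,\Sigma(\bar\pi)$. Thus
\begin{equation}
\label{eq:partner}
\E[yy^\top\mid v]\preceq6\Delta t^{23}I .
\end{equation}

\textbf{Step 4.} (Four unlikely events)
Draw $v_1,\dots,v_s\sim\omega$ independently of each other and of $(v,x,y)$. Apply Lemma~\ref{lem:regress} with $v_0=v$, and put $r:=0$ if the representation fails. Each of the following events meets $\mathcal E$ with probability $\tO(t^{-3})$.
\begin{enumerate}
\item The representation fails. This is Lemma~\ref{lem:regress}.
\item $v(y)<v(x_0)-a/4$. The point $y$ is drawn from one of at most $2J$ laws on $G$ that were fixed in advance. For an independent sample from any one of them, \eqref{eq:lip} bounds the probability by $12\xi/a$. The sum over these laws is at most $24J\xi t=24t^{-3}$.
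\item $\sum_{i=1}^s|v_i(x)-v_i(y)|>a/8$. Given $x$ and $y$ in one class, \eqref{eq:lip} bounds the mean of this sum by $s(2t^2/J+6\xi)\le8t^{-4}$. Apply Markov's inequality.
\item $\max\{|r(x)|,|r(y)|\}>a/8$. The vector $r$ is a function of $v,v_1,\dots,v_s$. Given these, the law of $(x,y)$ depends only on $v$. Hence $\E r(x)^2\le3\Delta\eta^2$, and \eqref{eq:partner} gives $\E r(y)^2\le6\Delta t^{23}\eta^2=6\Delta t^{-5}$. Apply Markov's inequality to the squares.
\end{enumerate}
By \eqref{eq:event}, some outcome in $\mathcal E$ avoids all four events. For that outcome,
\[
\frac{3a}4\le v(y)\le|v(x)|+\sum_{i=1}^s|v_i(x)-v_i(y)|+|r(x)|+|r(y)|\le d^{-1/2}+\frac{3a}8 .
\]
This is false for large $d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contract}}

Steps 1--4 hold for every $w$. Condition \eqref{eq:promise} is used only in Step 5.

\textbf{Step 1.} (A point satisfying \eqref{eq:select} exists)
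Suppose that no pair splits $\omega$, and take $\pi$ from Lemma~\ref{lem:key}. By Markov's inequality, the points that violate the first condition of \eqref{eq:select} have $\pi$-mass at most $4t^{-1/2}$.

Put $D:=\rho H^{-1}$, so that $0\preceq D\preceq I$ and $\tr D>dt^{-1/4}$. Since $\pi$ is a frame,
\[
\E_{x\sim\pi}x^\top Dx=\tr(D\,\Sigma(\pi))\ge\tfrac12(dt^{-1/4}-7\Delta).
\]
The violating points contribute at most $4dt^{-1/2}$ to this mean. Some other point therefore has $x^\top Dx\ge dt^{-1/4}/4$, which is the second condition. Both conditions are unchanged by negation, so we may take $x\in U$.

\textbf{Step 2.} (Fewer than $3d$ points are selected)
Each selection multiplies $\det H$ by at least $t^{1/4}/4$ and adds at most $d$ to $\tr H$. After $3d$ selections, the inequality of arithmetic and geometric means would give
\[
(t^{1/4}/4)^{3d}\le\det(H/\rho)\le\Bigl(1+\frac{3d^2}{\rho k}\Bigr)^k\le(1+3t^{1/2})^d ,
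\]
which is false for large $d$.

\textbf{Step 3.} (Few splitting pairs are compared)
Put $h:=\kappa dt^{-1/2}=\sqrt d\,t^{44.5}$. Lemma~\ref{lem:compact}(i) gives $\log|\mathcal V|=\tO(\sqrt d\,t^{44})\le h$. A selection multiplies the total weight by at most $1+\kappa t^{-1/2}$, and a comparison multiplies it by at most $1-p$. After $c$ comparisons,
\begin{equation}
\label{eq:weight}
\text{total weight}\le e^{4h}(1-p)^c .
\end{equation}
Hence (C2) makes at most $4h/p+1=O(\sqrt d\,t^{137})=o(d)$ comparisons.

\textbf{Step 4.} (The sweeps are cheap)
When the loop ends, $\tr(\rho H^{-1})\le dt^{-1/4}$. So $H-\rho I$ has at most $2dt^{-1/4}$ eigenvalues below $\rho$. The matrix $H-\rho I-W$ is a sum of rank-one terms, one for each discarded point and one for each block mean, and has rank $O(dt^{-1/4})$. By interlacing, $W$ has $O(dt^{-1/4})$ eigenvalues below $\rho$. Thus all but $O(dt^{-1/4})$ eigenvalues of $A_0$ are at least $dt^{1/2}$, and all are at least $1/d$.

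An $A_0$-independent sequence of length $\ell$ has $\|f_i\|^2\le4d$. Hadamard's inequality in an eigenbasis of $A_0$ gives
\[
\ell\log(1+\delta^2)\le\log\frac{\det A_\ell}{\det A_0}\le O(dt^{-1/4})\log(1+4\ell d^2)+4\ell t^{-1/2}.
\]
It follows that $\ell=O(dt^{-1/4}\log d)$. By Lemma~\ref{lem:sweep}(iii), (C4) makes $o(d)$ probes in total. Steps (C1) and (C3) make at most $11d$, so the procedure makes $O(d)$ probes.

By Lemma~\ref{lem:potential}(i), $F(\emptyset)\le F(U)-\frac12\log t$. Every possible output thus lowers $F$ by at least $\frac12\log t\ge(\log d)/700$.

\textbf{Step 5.} (The output contains $T$)
Let $T$ satisfy \eqref{eq:promise}. By Lemma~\ref{lem:potential}(iv), $M(T)\le d^{-1/2}$. By parts (ii) and (iii) of that lemma, $\nu_T/d$ becomes a frame when the missing mass is placed at $0$. So $w$ is a witness in $\mathcal K$, and some $v^*\in\mathcal V$ has $\|v^*-w\|\le\tau$.

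For $x,y\in\pm U$ we have $|(v^*-w)(x-y)|\le2\tau\sqrt d=\xi$. Hence no comparison deletes $v^*$, and the total weight stays at least $1$. If $j$ selected points have $|v^*(x)|\ge1/t$, then \eqref{eq:weight} gives $(1+\kappa)^j\le e^{4h}$. As $\kappa\le1$, this means $j\le8h/\kappa=8dt^{-1/2}$. Every other selected point has $|w(x)|\le2/t$.

All points kept in (C3) therefore have values in $[0,2/t]$. The blocks are consecutive in the sorted order, so the lengths of their value ranges sum to at most $2/t$. Consequently
\[
w^\top Ww\le g\,(2/t)^2\le8t^{-7/4},\qquad w^\top A_0w\le9t^{-3/4}\le t^{-2/3}.
\]
The first ordering in (C4) is $\sqrt d$-accurate, so the last is $t^{-1/3}$-accurate by Lemma~\ref{lem:sweep}(i).

Let $P$ be the shortest prefix containing $T$. Then $M(P)\le\max\{2d^{-1/2},t^{-1/3}\}=t^{-1/3}$. Lemma~\ref{lem:potential}(iv) gives
\[
F(P)\le F(U)-\tfrac23\log t+1\le F(U)-\tfrac12\log t .
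\]
Hence $T\subseteq P\subseteq U'$. \qed

\section{Analysis of the learner (proof of Theorem~\ref{thm:main})}
\label{app:main}

By Appendix~\ref{app:setup} we may work under Assumption~\ref{assu}. Consider one phase, and write $U(z):=\{x\in U:|w(x)|\le z\}$. Define
\[
\varepsilon_*:=\min\{z:F(U(z))\ge\varphi\},\qquad T:=U(\varepsilon_*).
\]
Since $\varphi>0$, we have $\varepsilon_*>0$. The learner knows neither $\varepsilon_*$ nor $T$.

\textbf{Step 1.} (After (P1), $M(S)\le d\varepsilon_*$)
Suppose not. Then $M(T)\le M(U_j)/d$ for every $U_j$ up to and including $S$. Also $F(T)\ge\varphi\ge F(U_j)-\Delta$. By Proposition~\ref{prop:contract} and induction, $T$ lies in every set computed in (P1). The last of these sets has potential below $\varphi$, contradicting $F(T)\ge\varphi$. It follows that
\begin{equation}
\label{eq:noise}
w^\top\Sigma_Sw\le d\,M(S)^2\le d^3\varepsilon_*^2 .
\end{equation}

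\textbf{Step 2.} (After (P2), the ordering is $d^2\varepsilon_*$-accurate)
By \eqref{eq:noise}, these sweeps have $\beta\le d^2\varepsilon_*$. The least $\varepsilon\ge0$ for which an ordering is $\varepsilon$-accurate is either $0$ or one of the values $|w(x)|$ with $x\in U$. Let $\varepsilon_i$ be this least value after $i\lceil\log_2d\rceil$ sweeps.

Suppose that $\varepsilon_{\Delta+1}>d^2\varepsilon_*$. By Lemma~\ref{lem:sweep}(i), the least value then exceeded $\beta$ throughout, and each sweep at least halved it. Thus $\varepsilon_{i+1}\le\varepsilon_i/d$ and $M(U(\varepsilon_i))=\varepsilon_i$. Lemma~\ref{lem:potential}(iv) gives $F(U(\varepsilon_{i+1}))\le F(U(\varepsilon_i))-1$. Therefore $F(U(\varepsilon_{\Delta+1}))<\varphi$, although this set contains $T$. This is a contradiction.

\textbf{Step 3.} (The labels output in (P4) are correct)
By \eqref{eq:noise}, the sweeps of (P3) have $\beta\le\varepsilon_*/2$. By Lemma~\ref{lem:sweep}(i), both the input and the output of the last sweep are $\varepsilon_*/2$-accurate. By Lemma~\ref{lem:sweep}(ii), its signs are correct wherever $|w|>\varepsilon_*/20$.

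Let $z$ be the first point after the prefix $P$. Since $F(P\cup\{z\})\ge\varphi$, some $x\in P\cup\{z\}$ has $|w(x)|\ge\varepsilon_*$. Every $y\in U\setminus P$ either equals $x$ or comes after it, so $|w(y)|\ge\varepsilon_*/2$. Its sign is therefore correct.

\textbf{Step 4.} (The final set)
When $F(U)\le\Delta$, the sweeps have $\beta=0$. If $\varepsilon_{\Delta+1}$ were positive, the argument of Step 2 would give a set of negative potential. So the input of the last sweep is $0$-accurate, and all its signs are correct by Lemma~\ref{lem:sweep}(ii). Lemma~\ref{lem:cost} with $S=\emptyset$ and $\lambda=\lambda_0$ bounds the total cost of these sweeps by $O(\Delta^2\log d)$.

\textbf{Step 5.} (The number of queries)
In one phase, (P1) makes $O(\Delta/\log d)$ calls of $O(d)$ probes each. By Lemma~\ref{lem:cost}, (P2) makes $O(\Delta^2\log d)$ probes and (P3) makes $O(d\log^2d)$. A phase thus makes $O(d\log^2d)$ probes and lowers $F(U)$ by more than $\Delta$.

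By Lemma~\ref{lem:potential}(i), there are at most $d\log(dR^2)/\Delta$ phases. The total number of probes is $O(d^2\log(dR)/\log d)$, and Lemma~\ref{lem:probe} gives \eqref{eq:main}. \qed

\section{Derivation of the bounds by problem class (proof of Corollary~\ref{cor:classes})}

\paragraph{Upper bounds}
For (i), apply Theorem~\ref{thm:main} to $X=\{0,\dots,N\}^n\times\{1\}$. Here $d=n+1$, $\log|X|=n\log(N+1)$ and $R\le N\sqrt d$, so both terms of \eqref{eq:main} are $O(n^2\log(N+1))$. For (ii), the pool $\{-1,1\}^n$ is symmetric, with $d=n$ and $R=\sqrt n$.

\paragraph{Lower bounds}
We include the standard counting argument. Put $m:=\lfloor n/2\rfloor$ and consider
\[
\sign\Bigl(\sum_{i=1}^m(N+1)^{i-1}x_i-\sum_{j=1}^mu_jx_{m+j}+\tfrac12\Bigr),\qquad u_j\in\{0,\dots,(N+1)^m-1\}.
\]
The labels of the points with $x_{m+j}=1$ and all other coordinates after the $m$-th equal to $0$ determine $u_j$. There are therefore at least $(N+1)^{m^2}$ labelings.

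A deterministic learner that makes $Q$ queries has at most $3^Q$ possible outputs. By averaging over a uniformly random labeling from this family, a randomized learner with success probability $2/3$ needs $3^Q\ge\frac23(N+1)^{m^2}$. This proves the lower bound in (i).

For (ii), fixing the last coordinate to $1$ turns the homogeneous threshold functions on $\{-1,1\}^n$ into all threshold functions of $n-1$ Boolean variables. The same count applies. \qed

\end{document}
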